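# The Limits of Gradient Estimation With Past Descent Directions Under Adaptive Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary Strategies (ES) can exploit the correlation between consecutive gradients by evaluating the last descent direction together with $P$ random directions. Meier, Mujika, Gauy and Steger analysed this scheme for gradients that turn in a uniformly random direction at each step. We determine what any estimator can achieve without that assumption. In our model the estimator obtains $P+1$ exact directional derivatives per step in dimension $N$. Consecutive gradients have expected cosine at least $\alpha$, and may otherwise depend arbitrarily on all earlier search directions. For $20\le P\le N-2$ and every $\alpha\in[0,1)$, we find the minimax long-run squared cosine between estimate and gradient up to a factor $1+O(1/P)$. The impossibility result allows unlimited memory and randomization. The matching estimator is tuned to $\alpha$ and needs linear time and memory. When $P$ and $N/P$ tend to infinity, the past-direction scheme is minimax optimal if $1-\alpha\gg(P/N)^2$. For slower drift its squared cosine can be improved, and the largest possible factor is approximately $3.85$.

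## 1 Introduction

ES estimate a gradient from finite differences in a few search directions [2]. With $P$ random directions in dimension $N$, the squared cosine between the estimate and the gradient is only about $P/N$. Meier et al. [1] proposed to also evaluate the previous estimate, and to project the gradient onto the span of all evaluated directions. We call this the *past-direction scheme*.

Their Proposition 1 shows that the projection is the best vector in that span. It does not compare different ways of choosing the directions or of storing the past. Their Theorem 2 describes how the estimate improves when consecutive gradients have cosine $\alpha$, provided that each change of the gradient points in a uniformly random direction. They note that this assumption is a simplification. Indeed, the gradient changes because of the parameter update, and the update is computed from the estimate.

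We ask what can be guaranteed from the correlation alone, and by which estimator. Write $n=N/P$. We make three contributions.

- We construct a random sequence of correlated gradients that limits every estimator using $P+1$ directional derivatives per step. The sequence reacts to earlier search directions. For large $P$ and $n$, it shows that a constant squared cosine requires $1-\alpha=O(1/n^2)$. Under the assumption of [1], $1-\alpha=O(1/n)$ suffices.
- We give an estimator that, given $\alpha$, matches this limit up to a factor $1+O(1/P)$, uniformly in $N$ and $\alpha$. It uses as many evaluations as the past-direction scheme. On functions with a Lipschitz gradient, after one full gradient evaluation, it improves the standard convergence guarantee by a factor that tends to $\sqrt{1+\pi^2/4}$ as $n\to\infty$.
- We compute the worst case of the past-direction scheme for $P,n\to\infty$. This shows in which regimes the scheme can be improved, and by exactly how much.

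## 2 Related Work

Surrogate gradients were used to guide ES in [3], and correlation over time was used as a prior in [4]. The closest successor to [1] is the work of Cheng, Wu and Zhu [5]. They analyse the past-direction scheme on smooth functions without assuming random drift, and show that its convergence rate on convex functions is robust to the learning rate. Ryabchenko, Qian and Mou [6] adapt to arbitrary directional hints. Menickelly [7] treats the drifting gradient as a non-stationary linear bandit and bounds the dynamic regret. These results concern particular algorithms. Recent zeroth-order lower bounds [11, 12] count the evaluations needed to minimize a function. We know of no earlier result that determines the best possible alignment with a drifting gradient.

Our estimator combines known devices. Storing a gradient estimate and overwriting a few of its coordinates is the basis of SEGA [8], and a cyclic version appears in [9]. Banning recently used coordinates was proposed for gradient compression in [10]. Rescaling the old estimate by means of one extra evaluation comes from [1]. Our contribution is the choice of waiting time, sampling probabilities and weights that makes the combination optimal.

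The analysis of the estimator uses a quadratic potential, as in $H^\infty$ filtering [14]. It amounts to a randomized and discounted form of the discrete Wirtinger inequality [13]. The hard sequence uses Gaussian conditioning, as in Kalman filtering [15], together with eigenvalue interlacing [16].

## 3 Gradient Estimation Under Adaptive Drift

### 3.1 The Model

As in the analysis of [1], we treat finite differences as exact directional derivatives. Step $t=1,2,\dots$ has two parts.

1. The *environment* chooses a gradient $g_t\in\mathbb R^N\setminus\{0\}$. It may use its own randomness and everything that happened before step $t$.
2. The *estimator* chooses $P+1$ directions, learns their inner products with $g_t$, and outputs $\zeta_t$. It may choose the directions one after another, randomize, and remember all earlier answers.

Write $\hat x=x/\|x\|$, with $\hat 0=0$. Let $X_t=\langle\hat g_t,\hat\zeta_t\rangle$ and $\alpha_t=\langle\hat g_t,\hat g_{t-1}\rangle$. For a given estimator, we call an environment *$\alpha$-correlated* if $\mathbb E[\alpha_t]\ge\alpha$ for all $t\ge2$. The *minimax alignment* is

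$$V=\sup_{\text{estimators}}\ \inf_{\alpha\text{-correlated environments}}\ \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[X_t^2].$$

Throughout, $1\le P\le N-2$ and $0\le\alpha<1$. We measure the drift by $d=2(1-\alpha)$, the squared distance between two unit vectors with cosine $\alpha$.

A run of an optimizer on a differentiable function is an environment, with $g_t=\nabla f(\theta_t)$, as long as the gradient does not vanish. Guarantees in this model therefore apply to such runs. We discuss the converse in Section 3.4.

### 3.2 The Minimax Alignment

The estimator and the hard environment are built from the same sequence, a discrete quarter sine wave. For $\mu>0$ let

$$\tilde\sigma_0=0,\qquad\tilde\sigma_1=1,\qquad\tilde\sigma_{j+1}=(2-\mu)\tilde\sigma_j-\tilde\sigma_{j-1},$$

and let $J\ge1$ be the first index with $\tilde\sigma_{J+1}\le\tilde\sigma_J$. Put $\sigma_j=\tilde\sigma_j/\tilde\sigma_J$ for $j\le J$ and $\sigma_j=1$ for $j>J$. For $1\le j\le J$ put $\delta_j=\sigma_j-\sigma_{j-1}$.

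For real $n>1$, we call $\mu$ *admissible* if

$$b:=1-\delta_J+\mu(n-J)>1. \tag{1}$$

This implies $J<n$. For admissible $\mu$ let $\beta=1/b$ and $\gamma=(1-\beta)^2/\beta$, and define

$$v(n,d)=\sup_{\mu\text{ admissible}}\ \frac{\mu-d}{\mu+\gamma}. \tag{2}$$

For $\mu\ge1$ we have $J=1$ and $b=\mu(n-1)$. Letting $\mu\to\infty$ shows that $v(n,d)\ge1/n$.

**Theorem 1 (Minimax alignment).** *For $20\le P\le N-2$ and $0\le\alpha<1$,*

$$v(N/P,d)\ \le\ V\ \le\ \frac{P+5}{P-19}\Big(1+\frac1P\Big)^6\,v(N/P,d).$$

The next two subsections give the two sides of this result. All proofs are in the appendix.

### 3.3 An Optimal Gradient Estimator

The idea is as follows. A coordinate that was evaluated recently cannot be far off unless the gradient has moved quickly, so we leave it alone for a while. After this waiting time we evaluate it at a random step, which the environment cannot anticipate. As in [1], one further evaluation rescales the old estimate. In this evaluation we give more weight to fresher coordinates.

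Fix $\mu$ admissible for $n=N/P$. Each coordinate carries a label in $\{1,\dots,J+1\}$. Exactly $P$ coordinates have each label $a\le J$, and the other $N-JP$ have label $J+1$. The initial assignment is arbitrary. Define $\kappa=1-\beta+\beta\mu$ and

$$r_a=1-\beta\frac{\sigma_{a-1}}{\sigma_a},\qquad h_a=0\ \ (a<J),\qquad h_J=\frac{\beta(\mu-\delta_J)}{\kappa},\qquad h_{J+1}=\frac{\beta\mu}{\kappa}.$$

Then $0<r_a\le1$. Lemma 1 below gives $\delta_J\le\mu$, so $0\le h_a<1$. Equation (1) gives $Ph_J+(N-JP)h_{J+1}=P$.

Start with $\zeta_0=0$. Step $t$ proceeds as follows.

1. Round $Ph_J$ randomly to an adjacent integer $M$ with $\mathbb E[M]=Ph_J$. Let $I_t$ consist of $M$ uniformly chosen coordinates of label $J$ and $P-M$ uniformly chosen coordinates of label $J+1$. Thus a coordinate of label $a$ is chosen with probability $h_a$.
2. Let $R_t$ be the diagonal matrix with entry $r_a$ at each coordinate of label $a$. Evaluate the coordinates in $I_t$ and the direction $R_t\zeta_{t-1}$.
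3. With $c_t=0$ if $\zeta_{t-1}=0$, set
$$c_t=\frac{\langle g_t,R_t\zeta_{t-1}\rangle}{\langle\zeta_{t-1},R_t\zeta_{t-1}\rangle},\qquad \zeta_{t,i}=\begin{cases}g_{t,i}&\text{if } i\in I_t,\\ c_t\,\zeta_{t-1,i}&\text{otherwise.}\end{cases}$$
4. Give label $1$ to the coordinates in $I_t$. Replace every other label $a$ by $\min\{a+1,J+1\}$.

The label counts are preserved. The $P+1$ evaluations can run in parallel, and a step takes $O(N)$ time and memory. The norm of the gradient need not be known.

**Theorem 2 (Guarantee).** *For every admissible $\mu$, every $\alpha$-correlated environment and every $T$, this estimator satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E[X_t^2]\ \ge\ \frac{\mu-d}{\mu+\gamma}-\frac1{\beta(\mu+\gamma)T}.$$

The same potential argument gives a convergence bound on fixed functions.

**Corollary 1.** *Let $f$ have an $L$-Lipschitz gradient, and let $\Delta=f(\theta_1)-\inf f$ be finite. Start the estimator from $\zeta_0=\nabla f(\theta_1)$, which costs $N$ evaluations once. Let $k=\sqrt{\mu+\gamma}$, and update $\theta_{t+1}=\theta_t-\eta\zeta_t$ with $\eta=k/((1+k)L)$. Then for every $T$,*

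$$\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2k(1+k)}{\mu}L\Delta.$$

*For $\mu=(\pi/2+2/\pi)^2/n^2$ and $n\to\infty$, the right-hand side is $(2+o(1))\,nL\Delta/\sqrt{1+\pi^2/4}$.*

For comparison, the descent lemma with step size $1/L$ gives the bound $2nL\Delta$, both for projection onto $P$ random directions and for the past-direction scheme. Corollary 1 replaces the constant $2$ by about $1.07$. We do not claim that this constant is optimal for optimization.

### 3.4 A Gradient Sequence That Limits Every Estimator

Suppose that, given what the estimator knows, the gradient is Gaussian. The environment can do two things. It can shrink the conditional mean, which devalues what has been learned. It can also stretch the unknown part, which restores uncertainty. The cost of a step is its squared length, so stretching is cheap when it is spread over many steps.

The difficulty is that the estimator may evaluate arbitrary directions, so that directions have no well-defined age. We use the eigenvalues of the conditional covariance instead. Any $P+1$ evaluations shift the ordered eigenvalues by at most $P+1$ positions. Our environment undoes this shift at every step, moving standard deviations from $\sigma_{j-1}$ to $\sigma_j$, and it multiplies the mean by $\beta$.

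**Theorem 3 (Impossibility).** *Let $Q=P+1$ satisfy $5\le Q<N$, and put $c=(Q+4)/(Q-4)$. For every $d>0$ there is an environment such that, for every estimator and every $t\ge2$,*

$$\mathbb E[2(1-\alpha_t)]\le c\,d\qquad\text{and}\qquad\mathbb E[X_t^2]\le c\,v(N/Q,d).$$

*Moreover, for each $t\ge2$ and $0<\varepsilon\le1/5$, with probability at least $1-10e^{-Q\varepsilon^2/8}$,*

$$2(1-\alpha_t)\le(1+4\varepsilon)\,d\qquad\text{and}\qquad X_t^2\le(1+4\varepsilon)\,v(N/Q,d). \tag{3}$$

By (3), the obstruction does not come from rare large jumps. For large $Q$, the gradients are correlated at every step of an exponentially long run.

Theorem 3 also yields fixed functions. Consider a deterministic method, or a randomized one with a fixed seed, that never revisits a search point. If $T\le e^{Q\varepsilon^2/8}/10$, a union bound gives a realization $g_1,\dots,g_T$ that satisfies (3) for all $2\le t\le T$. Hermite interpolation gives a polynomial $f$ with $\nabla f(\theta_t)=g_t$, and on this $f$ the method repeats the same run. The polynomial depends on the seed. We make no claim about functions chosen independently of the seed, or about restricted classes such as convex functions.

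### 3.5 How Far the Past-Direction Scheme Can Be Improved

In the scheme of [1], $\zeta_t$ is the projection of $g_t$ onto the span of $\zeta_{t-1}$ and $P$ uniformly random orthonormal directions orthogonal to $\zeta_{t-1}$. Here $\zeta_0\neq0$ is arbitrary. Let $U$ be the worst-case alignment of this scheme, defined like $V$ but without the supremum. Put $p=P/(N-1)$, $\nu=\sqrt{1-p}$, and

$$u=\begin{cases}p&\text{if }\alpha\le\nu,\\[2pt] \dfrac{(1-\nu\alpha)^2}{1-2\nu\alpha+\nu^2}&\text{if }\alpha\ge\nu.\end{cases}$$

**Proposition 1.** *We have $u\le U\le u+\sqrt{8u/P}$.*

The environment behind the upper bound turns the gradient directly away from the last estimate. A descent step on $f(\theta)=\|\theta\|^2/2$ has exactly this effect, so this kind of adaptive drift already occurs on the simplest quadratic.

Define $\psi(y)=(1+y)^2/(4y)$ for $0<y\le1$, and $\psi(y)=1$ for $y\ge1$.

**Theorem 4 (Comparison).** *Let $P\to\infty$ and $n=N/P\to\infty$, with $\alpha$ allowed to vary.*

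*(a) If $n\sqrt d\to\omega\in[0,\infty)$, then*

$$U\to\frac1{1+4\omega^2}\qquad\text{and}\qquad V\to v_\infty(\omega):=\max_{l\ge\pi/2}\frac{1-\omega^2/l^2}{1+(l-\pi/2)^2}.$$

*(b) If $n\sqrt d\to\infty$, then both $U$ and $V$ equal $(1+o(1))\,\psi(nd)/n$.*

*(c) Over all choices of $\alpha$, the largest possible limit point of $V/U$ is*

$$\max_{l\ge\pi/2}\frac{(l+1/(4l))^2}{1+(l-\pi/2)^2}<4.$$

Numerically, the constant in (c) is about $3.85$, and it is attained near $\omega=1.46$. Part (b) says that for faster drift no use of memory improves on the past-direction scheme to leading order, although that scheme does not know $\alpha$. It also says that the past has asymptotically no worst-case value once $1-\alpha\ge1/(2n)$.

As $\omega\to0$, the maximizer in (a) tends to $\pi/2$, and $1-v_\infty(\omega)\sim4\omega^2/\pi^2$. The corresponding error of the past-direction scheme is $4\omega^2$. For slow drift, the root mean square sine of the angle to the gradient can thus be reduced by exactly a factor $\pi$.

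## 4 Numerical Values

The following table evaluates the formulas of Theorem 4(a).

| $\omega$ | 0.5 | 1 | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|---|---|
| Past-direction scheme | 0.500 | 0.200 | 0.100 | 0.059 | 0.015 | 0.0025 |
| Minimax alignment | 0.903 | 0.657 | 0.384 | 0.199 | 0.029 | 0.0032 |

To see how much the random drift assumption matters, take $N=1.8\cdot10^6$ and $P=126$, the sizes of the MNIST experiment in [1], and take $\alpha=0.9999$. The recursion in Theorem 2 of [1] then has a fixed point of at least $p/(1-\alpha^2(1-p))>0.25$. In contrast, our Theorem 3, applied with $d/c$ and combined with (12) below, gives $V<7.7\cdot10^{-5}$. Using $127$ fresh random directions and no memory already achieves $7.0\cdot10^{-5}$.

## 5 Conclusion

We determined, up to a factor $1+O(1/P)$, how well an adaptively drifting gradient can be estimated from the correlation of consecutive gradients alone. For large $P$ and $N/P$, the past-direction scheme is optimal under fast drift, and its squared cosine can never be improved by a factor of four. Gains beyond our bound must rely on further structure, such as a low-rank Hessian or drift that ignores the search directions. The exact value for non-adaptive drift, and the effect of evaluation noise, remain open.

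## A Proof of Theorems

We prove Theorems 2 and 3 first and then deduce Theorem 1. The standard facts that we use are stated in Appendix B.

### A.1 Properties of the Sequence $\sigma_j$

While $\tilde\sigma_j$ increases, its increments drop by $\mu\tilde\sigma_j\ge\mu$ at each step. Hence $J$ is finite, and

$$\delta_j-\delta_{j+1}=\mu\sigma_j\qquad(1\le j<J). \tag{4}$$

Define
$$A=\sum_{j<J}\sigma_j^2+n-J,\qquad B=\sum_{j=1}^J\delta_j^2.$$

**Lemma 1.**

*(a) $0<\delta_J\le\mu$, $\ B\le\min\{1,\sqrt\mu\}$, and $1/\sqrt\mu\le J\le1+2/\sqrt\mu$.*

*(b) $B=\mu A+1-b$.*

*(c) For fixed $n$, the quantities $A$, $B$ and $b$ are continuous in $\mu$.*

*Proof.* (a) Extend (4) by setting $\delta_{J+1}=\delta_J-\mu$. The definition of $J$ gives $\delta_J>0\ge\delta_{J+1}$.

By (4), the quantity $\delta_j\delta_{j+1}+\mu\sigma_j^2$ is the same for all $1\le j\le J$. At $j=1$ it equals $\delta_1^2$, and at $j=J$ it is at most $\mu$. So $\delta_1\le\sqrt\mu$.

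The numbers $\delta_1,\dots,\delta_J$ decrease and sum to $1$. Therefore $B\le\delta_1\le1$, $J\ge1/\delta_1$, and $\sigma_j\ge j/J$ for $j\le J$. Finally,
$$\mu(J-1)/2\le\mu\sum_{j<J}\sigma_j=\delta_1-\delta_J\le\sqrt\mu.$$

(b) Summation by parts and (4) give $B=\delta_J+\mu\sum_{j<J}\sigma_j^2$. Now use (1).

(c) The index $J$ is locally constant except where $\tilde\sigma_{J+1}=\tilde\sigma_J$. Near such a point it takes only the values $J$ and $J+1$. At the point itself $\delta_J=\mu$ and $\delta_{J+1}=0$, so both indices give the same $A$, $B$ and $b$. ∎

### A.2 Proof of Theorem 2

Let $K=\beta(\mu+\gamma)=\beta\mu+(1-\beta)^2$. Let $\rho_t>0$ be scale factors, each determined by the history up to the choice of $g_t$. They are used only in the analysis. Put

$$e_t=\rho_t(g_t-\zeta_t),\qquad y_t=\rho_t(g_t-c_t\zeta_{t-1}),\qquad w_t=\rho_tg_t-\beta\rho_{t-1}g_{t-1}.$$

Define weights $q_1=0$ and $q_a=\beta\sigma_a/\sigma_{a-1}-\beta^2\ge0$ for $2\le a\le J+1$. The potential is $\Phi_t=\sum_iq_{a(i)}e_{t,i}^2$, where $a(i)$ is the label of $i$ after step $t$.

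*The effect of the evaluations.* For every label $a$,

$$(1-h_a)\big(K+q_{\min\{a+1,J+1\}}\big)=r_a. \tag{5}$$

For $a<J$ this is the recursion $\sigma_{a+1}=(2-\mu)\sigma_a-\sigma_{a-1}$. For $a\in\{J,J+1\}$ we have $K+q_{J+1}=\kappa$, and
$$(1-h_J)\kappa=1-\beta(1-\delta_J)=r_J,\qquad(1-h_{J+1})\kappa=1-\beta=r_{J+1}.$$

The vector $y_t$ does not depend on $I_t$. We have $e_{t,i}=0$ for $i\in I_t$ and $e_{t,i}=y_{t,i}$ otherwise. Averaging over $I_t$ and using (5) gives

$$\mathbb E\big[K\|e_t\|^2+\Phi_t\ \big|\ \text{earlier steps},\,g_t\big]=y_t^\top R_ty_t. \tag{6}$$

*The effect of the drift.* Let $t\ge2$. The coefficient $c_t$ minimizes $y_t^\top R_ty_t$. Replacing it by $\beta\rho_{t-1}/\rho_t$ replaces $y_t$ by $w_t+\beta e_{t-1}$.

For a label $a\ge2$, put $x=\sigma_a/\sigma_{a-1}$. For all reals $y$ and $e$,
$$(y-\beta e)^2+q_ae^2-r_ay^2=\frac\beta x\,(y-xe)^2\ge0.$$
A coordinate of label $1$ was evaluated in step $t-1$. It has $e_{t-1,i}=0$ and $r_1=1$, so the left-hand side vanishes for it. We apply this with $e=e_{t-1,i}$ and $y=w_{t,i}+\beta e_{t-1,i}$, and sum over $i$:

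$$y_t^\top R_ty_t\le\|w_t\|^2+\Phi_{t-1}.$$

Together with (6) and $\Phi_T\ge0$, this telescopes to

$$K\sum_{t=1}^T\mathbb E\|e_t\|^2\le\mathbb E\|y_1\|^2+\sum_{t=2}^T\mathbb E\|w_t\|^2. \tag{7}$$

Now take $\rho_t=1/\|g_t\|$. Then $\|y_1\|=1$ and $\|w_t\|^2=\beta(\gamma+2(1-\alpha_t))$. Also $1-X_t^2\le\|e_t\|^2$, because $1-X_t^2$ is the squared distance from $\hat g_t$ to the span of $\zeta_t$. So (7) gives
$$\frac1T\sum_{t=1}^T\mathbb E[1-X_t^2]\le\frac{\gamma+d}{\mu+\gamma}+\frac1{KT},$$
which is the claim. ∎

### A.3 Proof of Corollary 1

Use (7) with $\rho_t=1$. This does not require $g_t\ne0$, and now $y_1=0$. We have
$$\|w_t\|^2=\beta\|g_t-g_{t-1}\|^2+(1-\beta)\|g_t\|^2-\beta(1-\beta)\|g_{t-1}\|^2,$$
and $\|g_t-g_{t-1}\|\le L\eta\|\zeta_{t-1}\|$.

Write $G=\sum_{t\le T}\mathbb E\|g_t\|^2$, $Z=\sum_{t\le T}\mathbb E\|\zeta_t\|^2$ and $H=\sum_{t\le T}\mathbb E\langle g_t,\zeta_t\rangle$, with all sums starting at $t=1$. Add $\mathbb E\|w_{T+1}\|^2$ to the right-hand side of (7) and divide by $\beta$:
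$$k^2(G-2H+Z)\le L^2\eta^2Z+\gamma G+(b-1)\,\mathbb E\|g_{T+1}\|^2.$$

The descent lemma and the inequality $f-\inf f\ge\|\nabla f\|^2/(2L)$ give
$$\Delta\ge\eta H-\frac{L\eta^2}2Z+\frac{\mathbb E\|g_{T+1}\|^2}{2L}.$$
Eliminating $H$, we obtain

$$\Delta\ge\frac{\eta\mu}{2k^2}G+\frac\eta2\Big(1-\frac{L^2\eta^2}{k^2}-L\eta\Big)Z+\frac1{2L}\Big(1-\frac{L\eta(b-1)}{k^2}\Big)\mathbb E\|g_{T+1}\|^2.$$

With $L\eta=k/(1+k)$, the first bracket equals $k/(1+k)^2\ge0$. The second bracket is nonnegative because $(b-1)^2=\gamma b\le k^2b$ implies $b-1\le k+k^2$. This proves the bound on $G$.

For $\mu=l^2/n^2$ with fixed $l>\pi/2$, equation (13) below shows that $\mu$ is eventually admissible, that $k\to0$, and that $k/(n\mu)\to\sqrt{1+(l-\pi/2)^2}/l$. At $l=\pi/2+2/\pi$ this limit is $1/\sqrt{1+\pi^2/4}$. ∎

### A.4 Proof of Theorem 3

In this subsection $n=N/Q$.

**Step 1: Parameters.** For admissible $\mu$ put
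$$z=\frac1{1-\beta^2},\qquad S=z+A=\beta^2z+A+1,\qquad D=(1-\beta)^2z+B.$$
Lemma 1(b) gives
$$\mu S-D=\mu z-(1-\beta)^2z+b-1=z(\mu+\gamma),$$
where we used $b-1=z(1-\beta)^2(1+\beta)/\beta$. Therefore

$$\frac zS=\frac{\mu-D/S}{\mu+\gamma}\le v(n,D/S). \tag{8}$$

By Lemma 1, $b$ is continuous in $\mu$ and is less than $1$ for small $\mu$. It tends to infinity with $\mu$. Let $\mu_0$ be the largest solution of $b=1$. Every $\mu>\mu_0$ is admissible, and $D/S$ is continuous on this range. As $\mu\downarrow\mu_0$ we have $S\to\infty$ and $D\le2$, so $D/S\to0$. As $\mu\to\infty$ we have $D/S\to2/n$.

If $d<2/n$, we can therefore choose $\mu$ with $D/S=d$. If $d\ge2/n$, we use the limiting parameters $J=1$ and $\beta=0$, for which $z=1$, $S=n$ and $D=2$. In both cases

$$D/S\le d\qquad\text{and}\qquad z/S\le v(n,d). \tag{9}$$

**Step 2: The environment.** For $1\le i\le N$ let
$$\lambda_i^+=\sigma^2_{\lceil i/Q\rceil},\qquad\lambda_i^-=\sigma^2_{\lceil i/Q\rceil-1}.$$
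Then $\lambda_i^-=0$ for $i\le Q$, and $\lambda_i^-=\lambda^+_{i-Q}$ for $i>Q$. Since $N>JQ$, the multiset $\lambda^+$ arises from $\lambda^-$ by replacing $Q$ zeros with $Q$ ones. Its sum is $Q(A+1)$.

We construct a filtration $\mathcal F_t$. It contains the estimator's random seed, all answers up to step $t$, and some extra observations described below. We maintain the following invariant:

> Given $\mathcal F_t$, the vector $g_t$ is Gaussian with some mean $m_t$ and with covariance eigenvalues $\lambda^-$.

To start, fix $m_0$ with $\|m_0\|^2=Qz$, and draw an auxiliary vector $g_0\sim\mathcal N(m_0,\operatorname{diag}\lambda^-)$.

Suppose the invariant holds at time $t-1$, with orthonormal eigenvectors $o_i$. Write
$$g_{t-1}=m_{t-1}+\sum_i\sqrt{\lambda_i^-}\,\xi_io_i.$$
This determines $\xi_i$ for $i>Q$. Draw $\xi_1,\dots,\xi_Q$ as fresh standard Gaussians. Then $\xi$ is a standard Gaussian vector given $\mathcal F_{t-1}$. The environment plays

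$$g_t=\beta m_{t-1}+\sum_i\sqrt{\lambda_i^+}\,\xi_io_i. \tag{10}$$

Each direction that the estimator now evaluates is determined by $\mathcal F_{t-1}$ and the preceding answers. By Fact 1, the conditional law of $g_t$ after $Q$ answers is Gaussian, and its covariance has decreased by a positive semidefinite matrix of rank at most $Q$. By Fact 2, the new eigenvalues, in increasing order, satisfy $\lambda_i'\ge\lambda_i^-$.

For each $i$ with $\lambda_i'>\lambda_i^-$, the environment generates an extra observation. It is the coordinate of $g_t$ along the $i$-th new eigenvector, plus independent Gaussian noise of variance $\lambda_i'\lambda_i^-/(\lambda_i'-\lambda_i^-)$. We include these observations in $\mathcal F_t$. By Fact 1 they reduce the $i$-th eigenvalue to exactly $\lambda_i^-$, which restores the invariant.

The means and covariances are computed from past directions, answers and extra observations. So the environment does not use the seed, and its rule is the same for all estimators. The estimate $\zeta_t$ is $\mathcal F_t$-measurable.

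**Step 3: Concentration.** Call a random variable $Y\ge0$ *$y$-regular* if
$$\mathbb E[e^{sY}]\le(1-2sy)^{-Q/2}\qquad\text{for all real $s$ with }2sy<1.$$
The right-hand side is the moment generating function of $y\chi^2_Q$. For $y>0$, regularity implies

$$\mathbb E[Y]=Qy,\qquad\mathbb E[Y^2]\le Q(Q+2)y^2,\qquad\mathbb E[Y^{-2}]\le\frac1{(Q-2)(Q-4)y^2}. \tag{11}$$

The first two statements follow by expanding at $s=0$, since the inequality holds for both signs of $s$. The third follows from $Y^{-2}=\int_0^\infty se^{-sY}ds$. The usual Chernoff bound for $\chi^2_Q$ also carries over: for $0<\varepsilon<1$,
$$\Pr\big[|Y-Qy|>\varepsilon Qy\big]\le2e^{-Q\varepsilon^2/8}.$$

**Lemma 2.** *Let $Z$ be $y$-regular and $\mathcal F$-measurable, and let $\tau>0$. Then $Y\ge0$ is $(y+\tau)$-regular in each of the following cases.*

*(i) For all $s$ with $2s\tau<1$, we have $\mathbb E[e^{sY}\mid\mathcal F]\le(1-2s\tau)^{-Q/2}\exp\big(sZ/(1-2s\tau)\big)$.*

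*(ii) $Y=\|x\|^2$, where $x$ is Gaussian given $\mathcal F$. Its conditional mean has squared norm $Z$, and its conditional covariance has trace $Q\tau$ and eigenvalues at most $\tau$.*

*Proof.* In case (i), take expectations and use regularity of $Z$ at $s'=s/(1-2s\tau)$. The claim follows from $(1-2s\tau)(1-2s'y)=1-2s(y+\tau)$.

Case (ii) reduces to case (i) by Fact 3. For either sign of $s$, the function $\lambda\mapsto s/(1-2s\lambda)$ is nondecreasing on $[0,\tau]$. The function $\lambda\mapsto-\ln(1-2s\lambda)$ is convex and vanishes at $0$, so on $[0,\tau]$ it is at most $-(\lambda/\tau)\ln(1-2s\tau)$. Summing over the eigenvalues gives (i). ∎

We claim that $\|m_t\|^2$ is $z$-regular for all $t$. This holds for the constant $\|m_0\|^2=Qz$. For $s<1/2$, Fact 3 and the same monotonicity give

$$\mathbb E\big[e^{s\|g_t\|^2}\mid\mathcal F_t\big]\ \ge\ e^{s\|m_t\|^2}\prod_i(1-2s\lambda_i^-)^{-1/2},$$

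$$\mathbb E\big[e^{s\|g_t\|^2}\mid\mathcal F_{t-1}\big]\ \le\ \exp\Big(\frac{s\beta^2\|m_{t-1}\|^2}{1-2s}\Big)\prod_i(1-2s\lambda_i^+)^{-1/2}.$$

The second product is $(1-2s)^{-Q/2}$ times the first. By the tower property, Lemma 2(i) applies with $Y=\|m_t\|^2$, $Z=\beta^2\|m_{t-1}\|^2$ and $\tau=1$. Since $\beta^2z+1=z$, the claim follows by induction.

Now apply Lemma 2(ii) to (10), conditionally on $\mathcal F_{t-1}$, for $t\ge1$.

- The vector $g_t$ has mean $\beta m_{t-1}$. Its covariance has trace $Q(A+1)$ and eigenvalues at most $1\le A+1$. So $\|g_t\|^2$ is $S$-regular.
- The vector $g_t-g_{t-1}$ has mean $-(1-\beta)m_{t-1}$. Its nonzero covariance eigenvalues are $\delta_1^2,\dots,\delta_J^2$, each with multiplicity $Q$. So $\|g_t-g_{t-1}\|^2$ is $D$-regular.

**Step 4: The bounds.** Let $t\ge2$. We have
$$2(1-\alpha_t)\le\frac{\|g_t-g_{t-1}\|^2}{\|g_t\|\,\|g_{t-1}\|}.$$
Hölder's inequality with exponents $2,4,4$ and (11) give
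$$\mathbb E[2(1-\alpha_t)]\le\frac DS\sqrt{\frac{Q(Q+2)}{(Q-2)(Q-4)}}\le c\,\frac DS.$$

Given $\mathcal F_t$, the variable $\langle g_t,\hat\zeta_t\rangle$ is Gaussian. Its mean has absolute value at most $\|m_t\|$, and its variance is at most $1$. Since $z\ge1$,
$$\mathbb E\big[\langle g_t,\hat\zeta_t\rangle^4\big]\le\mathbb E\big[\|m_t\|^4+6\|m_t\|^2+3\big]\le z^2(Q^2+8Q+3).$$
The Cauchy–Schwarz inequality and (11) give
$$\mathbb E[X_t^2]\le\frac zS\sqrt{\frac{Q^2+8Q+3}{(Q-2)(Q-4)}}\le c\,\frac zS.$$
With (9), this proves the bounds in expectation.

With probability at least $1-10e^{-Q\varepsilon^2/8}$, two things hold. The four variables $\|m_t\|^2$, $\|g_t\|^2$, $\|g_{t-1}\|^2$ and $\|g_t-g_{t-1}\|^2$ are within factors $1\pm\varepsilon$ of their means, and $|\langle g_t-m_t,\hat\zeta_t\rangle|\le\varepsilon\sqrt Q/2$. On this event,
$$2(1-\alpha_t)\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac DS,\qquad X_t^2\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\cdot\frac zS.$$
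Both prefactors are at most $1+4\varepsilon$ for $\varepsilon\le1/5$, which proves (3). ∎

### A.5 Proof of Theorem 1

The first inequality follows from Theorem 2 by taking the supremum over $\mu$.

For the second, use the environment of Section A.4 with $d/c$ in place of $d$. It is $\alpha$-correlated, so $V\le cz/S$. We compare $z/S$ with $v(N/P,d)$ in two steps.

*Changing $d$.* By Lemma 1(a),
$$D/z=(1-\beta)^2+(1-\beta^2)B\le(1-\beta)^2+2(1-\beta)\sqrt\mu\le2(\mu+\gamma).$$
By (8), this means $D/S\le2(\mu-D/S)$. Since $d=cD/S$,
$$v(N/Q,d)\ge\frac{\mu-cD/S}{\mu+\gamma}\ge(3-2c)\frac zS.$$
For the limiting parameters the resulting inequality also holds, because then $z/S=Q/N\le v(N/Q,d)$. Hence
$$V\le\frac c{3-2c}\,v(N/Q,d)=\frac{P+5}{P-19}\,v(N/Q,d).$$

*Changing $n$.* Fix $\mu$ admissible for $N/Q$. It stays admissible as $n$ increases. By (1) and Lemma 1(a),
$$n\mu=(b-1)+\delta_J+\mu J\le(b-1)+2\mu+2\sqrt\mu.$$
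We have $\gamma=b+1/b-2$, $\ (1-\beta)(b-1)=\gamma$, and $2(1-\beta)\sqrt\mu\le\mu+\gamma$. Therefore
$$n\frac{\partial\gamma}{\partial n}=(1-\beta^2)\,n\mu\le2(1-\beta)\,n\mu\le6(\mu+\gamma).$$
So $\mu+\gamma$ grows by a factor of at most $(Q/P)^6$ between $n=N/Q$ and $n=N/P$. Only $\mu>d$ matters in (2), and thus $v(N/Q,d)\le(1+1/P)^6\,v(N/P,d)$. ∎

### A.6 Proof of Proposition 1

Let $C_t=\langle\hat g_t,\hat\zeta_{t-1}\rangle^2$. As in [1], the scheme satisfies
$$X_t^2=C_t+(1-C_t)H_t.$$
Here $H_t$ is the squared length of the projection of a unit vector onto a random $P$-dimensional subspace of $\mathbb R^{N-1}$. Given the past and $g_t$, it has law $\mathrm{Beta}(P/2,(N-1-P)/2)$. Its mean is $p$ and its variance is at most $2p^2/P$.

Put $W=1-2\nu\alpha+\nu^2$. For $\alpha\ge\nu$ we have $1-u=\nu^2(1-\alpha^2)/W$.

*Lower bound on $U$.* Always $\mathbb E[X_t^2]\ge p$, so assume $\alpha\ge\nu$. For $x\ge0$, the triangle inequality for the distance to the span of $\zeta_{t-1}$ gives
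$$\sqrt{1-C_t}\le\|\hat g_t-x\hat g_{t-1}\|+x\sqrt{1-X_{t-1}^2}.$$
Let $E_t=(\mathbb E[1-X_t^2])^{1/2}$. By Minkowski's inequality,
$$E_t\le\nu\sqrt{1-2\alpha x+x^2}+\nu xE_{t-1}.$$
Choose $x=(\alpha-\nu)/(1-\nu\alpha)\in[0,1)$. Then
$$1-\nu x=\frac W{1-\nu\alpha},\qquad 1-2\alpha x+x^2=\frac{(1-\alpha^2)W}{(1-\nu\alpha)^2}.$$
It follows that $\limsup E_t^2\le\nu^2(1-\alpha^2)/W=1-u$.

*Upper bound on $U$.* Let the environment rotate $g_{t-1}$ away from $\zeta_{t-1}$ in a plane containing both. It rotates by the angle $\arccos\alpha$, and stops early if the two vectors become orthogonal. Then $\alpha_t\ge\alpha$ and $C_t=F(X_{t-1}^2)$, where
$$F(y)=\max\Big\{0,\ \alpha\sqrt y-\sqrt{(1-\alpha^2)(1-y)}\Big\}^2.$$
This function is nondecreasing. It is also convex, because where it is positive it equals an affine function minus a nonnegative multiple of $\sqrt{y(1-y)}$.

Let $G=p+(1-p)F$, so that $\mathbb E[X_t^2\mid X_{t-1}]=G(X_{t-1}^2)$. We have $F(u)=0$ if $\alpha\le\nu$, and $F(u)=(\alpha-\nu)^2/W$ otherwise. In both cases $G(u)=u$. Monotonicity and convexity give
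$$|G(y)-u|\le\vartheta|y-u|\quad\text{on }[0,1],\qquad\text{where }\vartheta=\frac{G(1)-u}{1-u}.$$
If $\alpha\ge\nu$ then $1-\vartheta=W$, and otherwise $1-\vartheta=1-\alpha^2\ge p$. In both cases $u(1-\vartheta)\ge p^2/4$. The variance bound for $H_t$ gives
$$\mathbb E(X_t^2-u)^2\le\vartheta\,\mathbb E(X_{t-1}^2-u)^2+2p^2/P.$$
Hence $\limsup\mathbb E(X_t^2-u)^2\le8u/P$, and the claim follows by Jensen's inequality. ∎

### A.7 Proof of Theorem 4

We first bound the terms of (2) for large $\mu$. Suppose $0<n'\le n-2-2/\sqrt\mu$. By Lemma 1(a), $b-1\ge\mu n'$, and so
$$\frac\mu\gamma=\frac\mu{(b-1)^2}+\frac\mu{b-1}\le\frac1{\mu n'^2}+\frac1{n'}.$$
In particular, if $n'=n-2-2/\sqrt d$ is positive, every term of (2) with $\mu>d$ is at most $(1-dx)(x+n')/n'^2$, where $x=1/\mu$. Maximizing over $x\ge0$ gives

$$v(n,d)\le\psi(n'd)/n'. \tag{12}$$

For the past-direction scheme we use $p\sim1/n$, $\ 1-\nu\sim p/2$, and the identities
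$$1-\nu\alpha=(1-\nu)+\nu d/2,\qquad W=(1-\nu)^2+\nu d.$$

**(a)** Eventually $\alpha\ge\nu$, and the identities give $u\to1/(1+4\omega^2)$. Proposition 1 gives the same limit for $U$.

For $V$, write $\mu=l^2/n^2$. If $\mu<1$, put $\varphi=2\arcsin(\sqrt\mu/2)$. Then $\tilde\sigma_j=\sin(j\varphi)/\sin\varphi$ and $J=\lceil\pi/(2\varphi)-1/2\rceil$. Admissibility requires $J<n$, and hence $l\ge\pi/2-o(1)$. Uniformly for $l$ in compact subsets of $(0,\infty)$,

$$\frac Jn\to\frac\pi{2l},\qquad n(b-1)\to l\Big(l-\frac\pi2\Big),\qquad n^2\,\frac{(b-1)^2}b\to l^2\Big(l-\frac\pi2\Big)^2. \tag{13}$$

So every fixed $l>\pi/2$ is eventually admissible. Since $\gamma=(b-1)^2/b$, the terms of (2) converge, uniformly for bounded admissible $l$, to the function maximized in $v_\infty(\omega)$.

For $l\ge8$ and $n\ge8$ we may take $n'=n/2$ above, and the term is at most $4/l^2+2/n$. As $v_\infty(\omega)>0$, large $l$ do not affect the limit. Hence $v(n,d)\to v_\infty(\omega)$, and Theorem 1 gives the same limit for $V$.

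**(b)** Here $n'\sim n$ in (12). Since $|y\psi'(y)/\psi(y)|\le1$, we obtain $v(n,d)\le(1+o(1))\psi(nd)/n$.

If $\alpha\le\nu$, then $d\ge p$ and $u=p=p\,\psi(d/p)$. If $\alpha\ge\nu$, then $d\le(1+o(1))p$ and $p^2=o(d)$, so $u\sim(p+d)^2/(4d)\sim p\,\psi(d/p)$. In both cases $u\sim\psi(nd)/n$. The claim follows from
$$u\le U\le V\le(1+o(1))\,v(n,d).$$

**(c)** Pass to a subsequence along which $n\sqrt d$ converges in $[0,\infty]$. By (a) and (b), the possible limits of $V/U$ are $1$ and the numbers $(1+4\omega^2)v_\infty(\omega)$.

For fixed $l$, the product $(1+4\omega^2)(1-\omega^2/l^2)$ is largest at $\omega^2=(4l^2-1)/8$, where it equals $(l+1/(4l))^2$. This gives the stated maximum.

Finally, put $x=l-\pi/2\ge0$. The Cauchy–Schwarz inequality gives
$$\Big(l+\frac1{4l}\Big)^2\le\Big(x+\frac\pi2+\frac1{2\pi}\Big)^2\le(1+x^2)\Big(1+\Big(\frac\pi2+\frac1{2\pi}\Big)^2\Big),$$
and the last factor is less than $4$. ∎

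## B Standard Facts

**Fact 1 (Gaussian conditioning, see [15]).** Let $x\sim\mathcal N(m,\Sigma)$, and observe $\langle w,x\rangle$ plus independent $\mathcal N(0,\tau)$ noise, where $\tau\ge0$. The conditional law of $x$ is Gaussian with covariance
$$\Sigma-\frac{\Sigma ww^\top\Sigma}{w^\top\Sigma w+\tau}.$$
If the denominator vanishes, the law is unchanged.

**Fact 2 (Weyl's inequality, [16, Section 4.3]).** Let $\Sigma$ be a symmetric matrix, and let $M$ be positive semidefinite of rank at most $Q$. With eigenvalues in increasing order, $\lambda_i(\Sigma-M)\ge\lambda_{i-Q}(\Sigma)$ for all $i>Q$.

**Fact 3 (Squared norm of a Gaussian).** Let $x\sim\mathcal N(m,\Sigma)$. Let $\lambda_i$ be the eigenvalues of $\Sigma$, and let $m^{(i)}$ be the coordinates of $m$ in a corresponding orthonormal eigenbasis. If $2s\lambda_i<1$ for all $i$, then
$$\mathbb E\big[e^{s\|x\|^2}\big]=\prod_i(1-2s\lambda_i)^{-1/2}\ \exp\Big(\sum_i\frac{s\,(m^{(i)})^2}{1-2s\lambda_i}\Big).$$
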